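# The Limits of Static Exploration for Bandits with Side Observations in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the model of Buccapatnam, Eryilmaz and Shroff, in which each of $N$ users receives one of $M$ actions per round and each action is also sampled at the user's neighbors. The horizon $T$ is known, and the reward gaps lie in a known range $[d,D]$, with $d\le 1/8$ and with $D\ge 2d$ unless $M=2$.

1) For every network, we characterize up to a factor $O(\log M)$ the worst-case regrets that can be guaranteed to all users simultaneously. A policy that uses the network only through one precomputed number per user attains them.

2) For $D\le 2d$ and $T\ge M/d^2$, we bound the optimal total regret above and below by fractional $k$-domination numbers. The coefficients of the logarithmic term match up to a universal constant. The horizon-free terms match up to logarithms of $M$ and of the maximum degree.

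3) In that regime, with two actions, static $\epsilon$-greedy is therefore within $O(\log N)$ of optimal. This is tight: on some networks with $d=D=1/N$, every $\epsilon$-greedy or UCB-type policy, adaptive or not, loses a factor $\Omega(\log N)$.

## I. Introduction

A platform that recommends an item to a user can also ask her friends about it. Buccapatnam, Eryilmaz and Shroff [1] modeled this as $N$ parallel bandits coupled by side observations. Their $\epsilon$-greedy-LP policy is given a lower bound $d$ on the gaps. It solves the fractional dominating set linear program (LP) once, and lets each user explore in proportion to her weight. Its regret is $O(M\gamma_1 Dd^{-2}\log T)+O(1)$, where $\gamma_1$ is the value of the LP and $D$ is the largest gap. The authors propose adaptive exploration rates and network-aware UCB indices as possible improvements.

We ask how much any policy can gain over a static one. The answer depends on the $O(1)$ term, which hides the network. A user takes only one action per round. A small dominating set therefore delivers observations cheaply but slowly, and everyone else makes mistakes while waiting.

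Under Assumption 1 below, we prove the following.

- **Individual regret.** The users' worst-case regrets under any policy satisfy, up to a universal constant, an explicit system of convex constraints. A static policy attains every solution of this system within $O(\log M)$. For fixed $M$, central coordination thus improves no user's guarantee by more than a constant factor.
- **Total regret.** For comparable gaps and $T\ge M/d^2$, the LP of [1] is the first of a family of LPs that determines the optimal regret up to logarithmic factors. By ignoring the others, $\epsilon$-greedy-LP can lose a factor $N/\log(NT)$.
- **The price of static exploration.** In the same regime with two actions, the worst-case loss of the best static $\epsilon$-greedy policy is a factor $\Theta(\log N)$. Neither adaptive rates nor network-aware UCB indices remove it. The policy that does better makes users follow the majority against their own data, although the model assumes no similarity between users.

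Section II gives the model and Section III reviews earlier work. Section IV contains the main results, Section V two case studies, and Section VI open questions.

## II. Model

The users $\mathcal N=\{1,\dots,N\}$ form an undirected network with adjacency matrix $G$, whose diagonal entries are $1$. Let $G_i$ be its $i$th row, $\mathcal N_i$ the neighborhood of $i$ including $i$, and $\delta=\max_i|\mathcal N_i|$.

In each round $t=1,\dots,T$, a policy chooses one of $M\ge2$ actions for every user. Each play of action $a$ by a user in $\mathcal N_i$ yields one independent observation from a distribution $F_{ia}$ on $[0,1]$ with mean $\mu_{ia}$. Let $T_{ia}(t)$ count plays and $S_{ia}(t)$ count observations in the first $t$ rounds, so that $S_{ia}(t)=\sum_{j\in\mathcal N_i}T_{ja}(t)$. We may assume that the observations of $(i,a)$ are read in order from an i.i.d. sequence drawn in advance. Their sample mean is $\bar x_{ia}$, taken to be $+\infty$ before the first observation.

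Put $\mu_i^*=\max_a\mu_{ia}$ and $\Delta_{ia}=\mu_i^*-\mu_{ia}$. A *mistake* is a play with $\Delta_{ia}>0$. The class $\mathcal F(d,D)$ consists of the instances in which each user has an optimal action such that all her other actions have gaps in $[d,D]$. Policies may be randomized, may use all users' observations, and may depend on $G,d,D,T$.

**Assumption 1:** $0\le d\le D\le1$, $D>0$ and $d\le1/8$. If $M>2$, then $D\ge2d$.

This assumption holds throughout. We write $\bar D=\max(d,D/8)$ and $\tau=Td^2/M$. For a nonnegative vector, $|v|$ is the sum of its entries. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

**Definition 1:** *(Regret)* User $i$ has regret $R_i=\sum_a\Delta_{ia}\mathbb E[T_{ia}(T)]$. Her *guarantee* under a policy is $\rho_i=\sup_{\mathcal F(d,D)}R_i$. The policy's *total regret* is $\sup_{\mathcal F(d,D)}\sum_iR_i$, and $R^*$ is its infimum over all policies.

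**Definition 2:** *(Fractional $k$-domination)* For $k\in\{1,2,4,\dots\}$, let $\gamma_k$ be the value of

$$P_2(k):\quad \min |z|\quad\text{subject to}\quad G_i\cdot z+(k-1)z_i\ge k\ \ \forall i,\qquad z\in[0,1]^N .$$

Its integral solutions are the sets in which every outside user has at least $k$ neighbors [15]. The case $k=1$ is the program $P_2$ of [1]. Sums and maxima over $k$ always range over powers of two.

**Definition 3:** *(Optimistic policies)* Let $M=2$. A policy is *optimistic* if, whenever one of a user's actions has both a strictly higher sample mean and strictly fewer observations than the other, she receives it with conditional probability at least $1/2$.

This class contains $\epsilon$-greedy with arbitrary rates $\epsilon_i(t)$, even rates computed from the whole network's history. It also contains UCB1-SO and the indices $\bar x_{ia}+\sqrt{h(i)\log t/S_{ia}}$ suggested in [1].

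## III. Related Work

Logarithmic lower bounds go back to Lai and Robbins [2], and the finite-time analysis of $\epsilon$-greedy to Auer et al. [3].

Most work on side observations places the graph on the actions of a single learner [4], [5], [6]. For that model, Wu et al. [7] give finite-time lower bounds. Marinov et al. [8] show that a horizon-free term can dominate the asymptotic one, and bound it up to logarithmic factors using one LP per gap scale. Kocák and Carpentier [9] determine the adversarial minimax regret at all horizons, again up to logarithms. Our horizon-free term has a different cause, since it arises with a single gap scale from the simultaneous service of all users.

Singh et al. [10] extend the user-network model to linear rewards. Kolla et al. [11] let users imitate a leader, assuming that all users have the same reward distributions. Wang et al. [12] study the free exploration created by differing preferences.

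The closest precursors of Propositions 1 and 2 are due to Degenne et al. [13] and Gur and Momeni [14]. They treat one learner who receives exogenous observations, and [14] expresses her regret through exponentials of their cumulative number. Here those observations are paid for by users who have guarantees of their own.

The idea of characterizing a vector of guarantees follows Lattimore [16], who has one entry per action. The bonus in Algorithm 1 is a form of the familiar optimistic initialization. Pooling unrelated decision problems, as in Proposition 4, is Robbins' compound decision idea [17]. A different failure of optimism, in linear bandits, is shown in [18].

## IV. Main Results

We use two standard tools [19]. The first is the Bretagnolle–Huber inequality, $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. The second concerns i.i.d. variables $X_u\in[0,1]$ with mean $\mu$. For $\varepsilon>0$ and $b,m\ge0$,

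$$\mathbb P\Big(\exists s\ge\max(m,1):\ \sum_{u\le s}(\mu-X_u)\ge\varepsilon s+b\Big)\le e^{-2\varepsilon^2m-4\varepsilon b},\tag{1}$$

and likewise for $X_u-\mu$. This is the maximal inequality for the supermartingale $\exp(4\varepsilon\sum_{u\le s}(\mu-X_u)-2\varepsilon^2s)$.

### A. Lower Bound

Fix a positive $\Delta\in[d,\bar D]$. A user has *type 1* if action 1 pays $1/2+\Delta$ surely and her other actions are Bernoulli$(1/2)$. *Type $a$*, for $a\ge2$, differs only in that action $a$ is Bernoulli$(1/2+2\Delta)$. By Assumption 1, all these types are allowed in $\mathcal F(d,D)$.

**Lemma 1:** Fix a policy, a user $i$ and a real $t\in(0,T]$. Draw the other users' distributions from any fixed law, and let $\mathbb E_a$ denote expectation when $i$ has type $a$. Let $W_i$ count her mistakes in the first $\lceil t\rceil$ rounds, and let $Q=\mathbb E_1\sum_{a\ge2}S_{ia}(\lceil t\rceil-1)$. Then

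$$\mathbb E_1W_i+\frac1{M-1}\sum_{a\ge2}\mathbb E_aW_i\ \ge\ \frac t4\,e^{-22\Delta^2Q/M}.$$

*Proof:* Let $u=\lceil t\rceil$. The divergence from Bernoulli$(1/2)$ to Bernoulli$(1/2+2\Delta)$ is $-\frac12\log(1-16\Delta^2)\le11\Delta^2$. By the chain rule, the laws of the first $u$ rounds of actions under types $1$ and $a$ have divergence at most $11\Delta^2\mathbb E_1S_{ia}(u-1)$.

Let $A=\{T_{i1}(u)\le u/2\}$. Then $W_i\ge t/2$ on $A$ under type 1, and on $A^c$ under type $a$. Apply Bretagnolle–Huber, average over $a$ using Jensen's inequality, and use $M-1\ge M/2$. ■

For $r\in\mathbb R_+^N$, define

$$I_i^r(\Delta,t)=\frac{\Delta r_i}{M}+\frac{\Delta^2}{M}\sum_{j\in\mathcal N_i}\min\Big(\frac{r_j}D,\ t\Big).$$

The minimum reflects the two limits on a neighbor's help: her regret budget and the elapsed time. This function is nondecreasing in $r$, and

$$I_i^{\kappa r}(\Delta,t)=\kappa\, I_i^r(\Delta,t/\kappa).\tag{2}$$

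Consider the convex system

$$P_3:\quad r_i\ge D,\qquad I_i^r(\Delta,t)\ge\log\frac{\Delta t}{r_i}\qquad\forall i,\ \ \Delta\in[d,\bar D]\setminus\{0\},\ \ t\in(0,T].$$

**Proposition 1:** If a policy has guarantees $\rho=(\rho_i)$, then $176\rho$ satisfies $P_3$.

*Proof:* Make user $i$'s least likely first action optimal, and give her other actions gap $D$. This shows that $\rho_i\ge D/2$.

Now fix $i,\Delta,t$. Give every other user the sure reward $D$ for action 1 and $0$ for the remaining actions. In Lemma 1 we then have

$$Q\le\frac{\rho_i}\Delta+\sum_{j\in\mathcal N_i\setminus\{i\}}\min\Big(\frac{\rho_j}D,t\Big),$$

and the left side of the lemma is at most $2\rho_i/\Delta$. Hence $8\rho_i\ge\Delta t\,e^{-22I_i^\rho(\Delta,t)}$. Apply this at $t/22$. By (2) and monotonicity, $176\rho_i\ge\Delta t\,e^{-I_i^{176\rho}(\Delta,t)}$. ■

### B. A Static Policy

In the following policy, each user needs only her own observations and one number.

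**Algorithm 1: Static($r$)**

```
Input: a budget r_i ≥ D for each user i.
for each round t and each user i do
    if t ≤ ⌈r_i / D⌉ then
        choose an action uniformly at random
    else
        choose an action maximizing  x̄_ia + r_i / (M · S_ia)
```

Without the bonus $r_i/(MS_{ia})$, this is the $\epsilon$-greedy policy of [1] with the schedule $\epsilon_i(t)=\mathbf 1\{t\le\lceil r_i/D\rceil\}$.

**Proposition 2:** Suppose that, for all $i$ and all positive $\Delta\in[d,\bar D]$,

$$r_i\ge D,\qquad I_i^r(\Delta,t)\ge30\log\frac{eM\Delta t}{r_i}\quad\text{whenever }\ \frac{r_i}\Delta\le t\le T.\tag{3}$$

Then Static($r$) has $\rho_i\le75r_i$ for every $i$. If $D\le2d$, the same holds without the bonus.

*Proof:* Fix $i$, and write $b=r_i/M$ and $I=I_i^r$. If $r_i>\bar DT$, then $R_i\le DT\le8r_i$, so assume otherwise. The initial random phase costs at most $2r_i$.

*Step 1: classifying later mistakes.* If the index selects an action $a$ with gap $g>0$, one of the following holds:

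- (A) the index of a fixed optimal action is at most $\mu_i^*-g/3$;
- (B) $1\le S_{ia}\le3b/g$;
- (C) $\bar x_{ia}\ge\mu_{ia}+g/3$, which includes the case $S_{ia}=0$.

Every play of $a$ increases $S_{ia}$, so (B) costs at most $3b$ per action. If $gb\ge1$, then (C) costs at most $g\sum_{s\ge0}e^{-2sg^2/9}\le5.5/g\le5.5b$ in expectation. These two cases together cost at most $8.5r_i$.

If round $t+1$ contains any other mistake of the index phase, put $Z_t=\min(g,\bar D)\ge g/8$. Otherwise put $Z_t=0$. It suffices to show that $\sum_t\mathbb EZ_t\le8r_i$.

*Step 2: a tail bound.* We claim that, for positive $\Delta\in[d,\bar D]$,

$$\mathbb P(Z_t\ge\Delta)\le eM\,e^{-I(\Delta,t)/15}.\tag{4}$$

Let $m=\sum_{j\in\mathcal N_i}\min(\lceil r_j/D\rceil,t)$. By time $t$, the random phases have given $i$ a Binomial$(m,1/M)$ number $B$ of observations of any fixed action. This number is independent of the reward sequences, and

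$$\mathbb Ee^{-2\Delta^2B/9}\le \exp\Big(-\frac mM\big(1-e^{-2\Delta^2/9}\big)\Big)\le e^{-\Delta^2m/(5M)}.$$

The event $Z_t\ge\Delta$ requires either (A) with $\Delta$ in place of $g$, or both $\Delta b<1$ and (C) with $\Delta$ in place of $g$ for some suboptimal action. By (1), the first has probability at most $e^{-I/5}$. The second has probability at most $(M-1)e^{1/5}e^{-I/5}$. This proves (4).

Now suppose that the bonus is dropped and $D\le2d$. In the index phase $m\ge r_i/D$, so $I\le3\Delta^2m/M$. The first probability is then at most $e^{-I/15}$, and (4) still holds.

*Step 3: summing.* Let $\Delta_*=\max(d,r_i/T)\le\bar D$ and $t_*=r_i/\Delta_*\le T$. For $t\le t_*$ and $x\ge1$, the definition of $I$ and (3) give

$$I\big(x\Delta_*\sqrt{t_*/t},\,t\big)\ge xI(\Delta_*,t_*)\ge30x\log(eM).$$

By (4) and $Z_t\le\bar D$, we get $\mathbb P(Z_t\ge x\Delta_*\sqrt{t_*/t})\le e^{1-x}$. Thus $\mathbb EZ_t\le2\Delta_*\sqrt{t_*/t}$, and these terms sum to at most $4r_i$.

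If $t_*<t\le T$, then $\Delta_*=d$ and $I(xd,t)\ge30x\log(eMt/t_*)$. Hence $\mathbb P(Z_t\ge xd)\le e^{1-x}(t_*/t)^2$. Since $Z_t$ is either $0$ or at least $d$, we have $\mathbb EZ_t\le2d(t_*/t)^2$. These terms sum to at most $2d(1+t_*)\le4r_i$. ■

**Corollary 1:** If $r$ satisfies $P_3$, then Static($10e\log(eM)\,r$) guarantees $O(\log M)\,r_i$ to every user $i$. Consequently, for every policy there is an instance of Algorithm 1 whose guarantees are at most $O(\log M)$ times as large for all users simultaneously.

*Proof:* Let $\kappa=10\log(eM)$ and $r'=e\kappa r$. For $r'_i/\Delta\le t\le T$, (2) and $P_3$ give

$$I_i^{r'}(\Delta,t)\ge\kappa I_i^r(\Delta,t/\kappa)\ge\kappa\Big(1+\log\frac{\Delta t}{r'_i}\Big)\ge10\log\frac{eM\Delta t}{r'_i}.$$

With the bonus present, Step 2 above proves (4) with $5$ in place of $15$. The constant $10$ in place of $30$ therefore suffices in Step 3, and $\rho_i\le75r_i'$. The last claim follows from Proposition 1. ■

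### C. Total Regret

Different users' worst cases need not occur in the same instance, because a user with an unusual preference explores for her neighbors at no cost. A lower bound on total regret must account for this.

**Proposition 3:** Let $D\le2d$ and $\tau\ge1$. On every network,

$$R^*=\Omega\Big(Nd+\frac Md\Big[\gamma_1\log\tau+\max_k\frac{\gamma_k}k\Big]\Big).\tag{5}$$

Moreover, $\epsilon$-greedy with a static schedule has total regret

$$O\Big(Nd+\frac Md\Big[\gamma_1\log\tau+\log M\sum_k\frac{\gamma_k}k\Big]\Big).\tag{6}$$

*Proof of (5):* The first-round argument of Proposition 1 applies to all users at once and gives $R^*\ge Nd/2$.

For the other two terms, take $\Delta=d$. Independently, let each user $i$ *deviate* with probability $p_i\le1/2$. A deviating user has a uniform type in $\{2,\dots,M\}$, and the others have type 1. Let $w_i$ be the expected number of mistakes of $i$ under this prior. The total regret is at least $d|w|$.

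*The logarithmic term.* By duality there is $y\ge0$ with $Gy\le\mathbf 1$ and $|y|=\gamma_1$. Take $p=y/2$. Then, with probability at least $1/2$, nobody in $\mathcal N_i$ deviates.

Apply Lemma 1 with $t=T$, conditioning on no deviation in $\mathcal N_i\setminus\{i\}$. When $i$ also has type 1, each observation counted by $Q$ comes from a mistake, so $Q\le2G_i\cdot w$. Therefore

$$w_i\ge\frac{y_iT}{16}\exp\Big(-\frac{44d^2}MG_i\cdot w\Big).$$

Sum over $i$, using Jensen's inequality and $\sum_iy_iG_i\cdot w\le|w|$. For $\xi=d^2|w|/(M\gamma_1)$ we obtain $\tau\le16\xi e^{44\xi}\le e^{60\xi}$. Thus $d|w|\ge M\gamma_1\log\tau/(60d)$.

*The term $\gamma_k/k$.* The dual of $P_2(k)$ is

$$\gamma_k=\max_{y\ge0}\big(k|y|-|\eta|\big),\qquad\eta_j=\big(G_j\cdot y+(k-1)y_j-1\big)_+ .$$

Lowering a coordinate $y_j>1/k$ to $1/k$ reduces $k|y|$ and $\eta_j$ equally, and increases no other $\eta_i$. So some optimal $y$ has $q:=ky\in[0,1]^N$. We have $|q|\ge\gamma_k$ and $|\eta|\le|q|$. For any $v\in[0,1]^N$,

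$$\sum_iq_i\frac{G_i\cdot v}k=\sum_jv_j\,G_j\cdot y\le|v|+|\eta|\le|v|+|q|.\tag{7}$$

Take $p=q/2$, $t=M/(44kd^2)\le T$ and $v_j=\min(1,w_j/t+p_j)$. A play of an action other than 1 is a mistake unless the user deviates. So user $j$ makes at most $tv_j$ such plays in expectation before round $\lceil t\rceil$. Conditioning on $i$ having type 1 at most doubles this, so $Q\le2t\,G_i\cdot v$. Lemma 1 gives

$$w_i\ge\frac{q_it}8e^{-G_i\cdot v/k}.$$

Let $\xi=|w|/(t|q|)$, so that $|v|\le(\xi+1/2)|q|$. Jensen's inequality and (7) yield $\xi\ge\frac18e^{-\xi-3/2}$, whence $\xi\ge1/40$. Thus $d|w|=\Omega(M\gamma_k/(kd))$. ■

*Proof of (6):* Let $z^k$ solve $P_2(k)$, and let $\lambda=120\log(eM)$. Set

$$x_j=120z_j^1\log\tau+16\lambda\sum_k\frac{z_j^k}k,\qquad r_j=D+\frac{MD}{d^2}x_j .$$

Then $|r|$ has the order in (6), so it remains to check (3). Here $\bar D=d$. With $\sigma=td^2/M$, it suffices to prove

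$$J(\sigma):=\sum_{j\in\mathcal N_i}\min(x_j,\sigma)\ge30\log\frac{eM\sigma}{x_i}\qquad(x_i\le\sigma\le\tau).\tag{8}$$

Summing a geometric series shows that

$$\min(x_j,\sigma)\ge\lambda\sum_{k\ge2\lambda/\sigma}\frac{z_j^k}k.\tag{9}$$

If $k<8\lambda/x_i$, then $z_i^k<1/2$, and so $G_i\cdot z^k\ge k/2$. For $x_i\le\sigma\le2\lambda$, the interval $[2\lambda/\sigma,8\lambda/x_i)$ contains at least $1+\log(\sigma/x_i)$ values of $k$. Each contributes at least $\lambda/2$ to $J(\sigma)$ through (9). Hence $J(\sigma)\ge60\log(eM\sigma/x_i)$ in this range.

Now let $\sigma>2\lambda$. We have $J(\sigma)\ge J(2\lambda)\ge60\log(2eM\lambda/x_i)$. This was just proved if $x_i\le2\lambda$, and otherwise it follows from the term $k=1$ in (9). Since $G_i\cdot z^1\ge1$, we also have

$$J(\sigma)\ge\min(120\log\tau,\sigma)\ge60\log\frac\sigma{2\lambda}.$$

Averaging the two bounds proves (8). ■

**Corollary 2:** If $D\le2d$ and $\tau\ge1$, some static $\epsilon$-greedy policy has total regret $O(\log M\log(2\delta))\,R^*$.

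*Proof:* For $k\ge2\delta$, the constraints force $z_i\ge1/2$, so $N/2\le\gamma_k\le N$. Hence $\sum_k\gamma_k/k\le(6+\log_2\delta)\max_k\gamma_k/k$. ■

### D. The Logarithmic Loss Is Unavoidable

We construct a network with $\Theta(\log N)$ groups that learn at different speeds. If a fast group is nearly unanimous, its members can follow its majority. If it is divided, it explores for the slower groups at no cost. A suitable policy therefore pays for only a constant number of groups, whereas an optimistic policy pays for all of them.

**Proposition 4:** For every sufficiently large integer $L$, there is a network with $2^{8L}\le N\le2^{8L+1}$ users and the following property. Let $M=2$, $d=D=1/N$ and $N^4\le T\le\exp(N^{1/9})$. Then every optimistic policy has total regret $\Omega(\log N)\,R^*$.

*Proof:* Put $K=2^L$ and $n=1/d^2$. We show that optimistic policies make $\Omega(LKn)$ expected mistakes in the worst case, and that another policy always makes $O(Kn)$.

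*Step 1: the network.* For $\ell=1,\dots,L$, let $h_\ell=2^{5L}4^\ell$. Take an independent set $V_\ell$ of $Kh_\ell$ users, completely joined to a clique $H_\ell$ of $h_\ell$ *hubs*. Let $V=\bigcup_\ell V_\ell$. For $\ell\ne\ell'$, join each pair in $V_\ell\times V_{\ell'}$ independently with probability $\theta_{\ell\ell'}=2^{-|\ell-\ell'|}/K$. Fix an outcome in which, for all $\ell\ne\ell'$:

- (a) Every user in $V_\ell$ has between one half and twice $2^{-|\ell-\ell'|}h_{\ell'}$ neighbors in $V_{\ell'}$.
- (b) Any $A\subseteq V_\ell$ and $B\subseteq V_{\ell'}$, each of relative size at least $2^{-L-1}$, are joined by at least $\theta_{\ell\ell'}|A||B|/2$ edges.

Such an outcome exists by Chernoff and union bounds. The means in (a) are at least $2^{4L}$. Each of the at most $2^{|V_\ell|+|V_{\ell'}|}$ pairs in (b) fails with probability at most $\exp(-2^{-4L-5}|V_\ell||V_{\ell'}|)$, and all levels have size at least $2^{6L}$.

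*Step 2: optimistic policies.* We may assume that the policy makes at most $LKn$ expected mistakes on every instance. Let $\mathbb P$ be the law when all users have type 1, with $\Delta=d$. Fix $i\in V_\ell$ with $\ell\le L-4$, and let $A_i=\{S_{i2}(T)<2n\}$.

Let $\mathbb P'$ be the law when $i$ alone has type 2. On $A_i$ she then makes at least $T/2$ mistakes, so $\mathbb P'(A_i)\le2LKn/T=o(1)$ as $L\to\infty$. The event $A_i$ depends on the sequence of $(i,2)$ only through its first $2n$ entries. Cauchy–Schwarz therefore gives

$$\mathbb P(A_i)^2\le(1-16d^2)^{-2n}\,\mathbb P'(A_i)=o(1).$$

Let $E_i$ be the event that the first $s$ entries of this sequence have mean above $1/2+d$ for all $s\in[n,2n]$. By Donsker's theorem, $\mathbb P(E_i)$ tends to the probability that a standard Brownian motion exceeds $2s$ throughout $s\in[1,2]$. This probability is positive, so $\mathbb P(E_i\setminus A_i)\ge c$ for a universal $c>0$.

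Let $Y_i$ count the observations of $(i,2)$ supplied by users in $V$. Let $U_i$ count the rounds at whose start action 2 has a higher sample mean and fewer observations for $i$. We claim that

$$U_i+\frac{2Y_i}{h_\ell}\ge\frac n{2h_\ell}\qquad\text{on }E_i\setminus A_i.\tag{10}$$

This is clear if $Y_i>n/4$. Otherwise, since hubs supply at most $h_\ell$ observations per round, at least $3n/(4h_\ell)-1\ge n/(2h_\ell)$ rounds start with $S_{i2}\in[n,2n)$. At least $3n/(4h_\ell)$ rounds precede each of them. By (a), $|\mathcal N_i|\ge8h_\ell$, so $i$ already has at least $6n$ observations in total, and $S_{i1}>S_{i2}$. On $E_i$, all these rounds count toward $U_i$. This proves (10).

Let $X=\sum_{j\in V}\mathbb ET_{j2}(T)$. Optimism gives $\sum_i\mathbb EU_i\le2X$. Write $\ell(i)$ for the level of $i$. By (a), every $j\in V$ satisfies $\sum_{i\in\mathcal N_j\cap V}1/h_{\ell(i)}\le5$, so $\sum_i\mathbb EY_i/h_{\ell(i)}\le5X$. Taking expectations in (10) and summing yields $12X\ge c(L-4)Kn/2$.

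*Step 3: a better policy.* Consider any instance in $\mathcal F(d,d)$, and let $\pi_\ell$ be the fraction of $V_\ell$ that prefers action 2. We say that $H_\ell$ *splits* when half of its members play each action.

Begin with a pilot of $\lceil n/h_L\rceil$ rounds in which every $H_\ell$ splits and all other users play action 1. It causes $O(Kn)$ mistakes. For each user in $V_\ell$, pair the hub-supplied observations of the two actions, and average all the differences over the level. There are at least $2^{4L}n$ independent differences in $[-1,1]$, and their average has mean $d(2\pi_\ell-1)$. By Hoeffding's inequality, the resulting estimates satisfy $|\hat\pi_\ell-\pi_\ell|\le2^{-L}$ for all $\ell$, except with probability at most $2Le^{-4^L}$.

Let $\hat p_\ell=\min(\hat\pi_\ell,1-\hat\pi_\ell)$. Let $\ell_0$ be the least positive integer with $\hat p_\ell\le2^{\ell_0-\ell}$ for all $\ell$. Discard the pilot observations, restart the clock, and put $m_*=\lceil2n\log(4NT)\rceil$. Below, a *greedy* user plays her action of highest sample mean.

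- $H_\ell$ splits for $\lceil2m_*/h_\ell\rceil$ rounds and is greedy afterwards.
- For $\ell\ge\ell_0$, users in $V_\ell$ play the estimated majority action of their level for $t_\ell=\lceil8(\ell-\ell_0+1)n/h_\ell\rceil$ rounds, and are greedy afterwards.
- For $\ell<\ell_0$, users in $V_\ell$ are always greedy.

*Step 4: hubs and fast levels.* Condition on the pilot. Let $\nu_i$ be the least $m\ge1$ such that both sample means of $i$ have error below $d/2$ at all sample sizes $s\ge m$. The $\nu_i$ are independent, and (1) gives $\mathbb P(\nu_i>m)\le4e^{-m/(2n)}$. A greedy user with at least $\nu_i$ observations of each action makes no mistake.

The event $\max_i\nu_i>m_*$ has probability at most $1/T$, so it contributes at most $N$ expected mistakes. All pathwise bounds below are on its complement. There the hubs make $O(Lm_*+N)=O(Kn)$ mistakes, because $\log T\le N^{1/9}$.

For $\ell\ge\ell_0$, put $j=\ell-\ell_0+1$. A user in $V_\ell$ makes at most

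$$t_\ell\,\mathbf 1\{\text{the estimated majority action is wrong for her}\}+1+\frac2{h_\ell}(\nu_i-4jn)_+\tag{11}$$

mistakes. For $\ell<\ell_0$ she makes at most $1+2\nu_i/h_\ell$. These bounds total $O(L^2Kn)$ in expectation, so inaccurate pilots contribute $O(Kn)$.

Assume from now on that the pilot is accurate. The indicator in (11) then equals 1 for at most a fraction $2^{2-j}$ of $V_\ell$. Also $\mathbb E(\nu_i-4jn)_+=O(ne^{-2j})$. The levels $\ell\ge\ell_0$ therefore contribute $O(N+Kn\sum_jj2^{-j})=O(Kn)$.

*Step 5: slow levels.* Suppose that $\ell_0\ge2$. By minimality, some level $\ell'$ has $\hat p_{\ell'}>2^{\ell_0-1-\ell'}$, and $\ell'>\ell_0$ because $\hat p_{\ell'}\le1/2$. Each action is then preferred by at least a fraction $p:=2^{\ell_0-2-\ell'}\ge2^{-L}$ of $V_{\ell'}$.

Let $B_a$ consist of the users of $V_{\ell'}$ who prefer $a$ and have $\nu_i\le8n$. They play $a$ in every round after $t_{\ell'}$, and $t_{\ell'}\le1+8n/h_{\ell_0}$. Since $\mathbb P(\nu_i\le8n)>0.9$, both sets have size at least $p|V_{\ell'}|/2$, except with probability at most $2^{-L}$.

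When they do, (b) shows that for each $\ell<\ell_0$, all but a fraction $2^{-L}$ of the users in $V_\ell$ have at least

$$\theta_{\ell\ell'}\,p|V_{\ell'}|/4=2^{\ell_0-\ell}h_\ell/16$$

neighbors in each of $B_1$ and $B_2$. Such a user makes at most $t_{\ell'}+1+16\cdot2^{\ell-\ell_0}\nu_i/h_\ell$ mistakes. The remaining users make at most $1+2\nu_i/h_\ell$ each. They form an expected fraction at most $2^{1-L}$ of the level, and their identity is independent of $(\nu_i)_{i\in V_\ell}$. Since $\mathbb E\nu_i=O(n)$, the slow levels contribute

$$O\Big(N+Kn\sum_{\ell<\ell_0}\big(4^{\ell-\ell_0}+2^{\ell-\ell_0}+2^{-L}\big)\Big)=O(Kn).$$

Every mistake costs $d$. So $R^*=O(K/d)$, while optimistic policies incur $\Omega(LK/d)$. ■

## V. Case Studies

**Case Study 1:** Consider the star of [1] with center $c$. Here $\gamma_1=1$, but $P_2(2)$ forces $z_i\ge1/2$ at every leaf. For $M=2$, $D\le2d$ and $\tau\ge1$, Proposition 3 gives

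$$R^*=\Theta\Big(\frac{N+\log\tau}d\Big).$$

A bound of order $d^{-1}\log\tau$, independent of the network size, is thus impossible for any policy until $\tau$ is exponential in $N$.

For general $M$ and $D$, with $\tau>1$, the star also explains the factor $D/d^2$ in the bound of [1]. At a leaf $i$, the constraint of $P_3$ with $\Delta=d$ and $t=T$ implies

$$2dr_i+\frac{d^2}Dr_c\ge M\log\frac{dT}{r_i}.$$

If $r_i\le M\log\tau/(8d)$, this forces $r_c\ge MD\log\tau/(4d^2)$. By Proposition 1, any policy that relieves even one leaf of most of her exploration must impose that factor on the center's guarantee.

**Case Study 2:** Take the complete bipartite graph $K_{m,m}$ with $m\ge2$, and add a user $c$ adjacent to everyone. Let $M=2$, $D\le2d$, $N\le1/d^2$ and $\tau\ge1$. Every neighborhood contains at least half of the users, so $\gamma_k\le\min(2k,N)$. By (6), static $\epsilon$-greedy can achieve total regret $O(\log(NT)/d)$.

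However, the unique solution of $P_2(1)$ puts all its weight on $c$. Under $\epsilon$-greedy-LP, every other user is therefore greedy. Give the users on one side sure rewards favoring action 1. With untried actions played first, they never play action 2 after round 2. Give the users on the other side independent uniform types in $\{1,2\}$, with $\Delta=d$.

For each of the latter, Lemma 1 applies with $t=1/d^2$ and $Q\le2m+2t\le3/d^2$. Hence $\epsilon$-greedy-LP has total regret $\Omega(N/d)$, whatever its tuning constants. It loses a factor $\Omega(N/\log(NT))$ to a policy that differs from it only in the exploration schedule.

## VI. Conclusion and Future Work

The static approach of [1] is close to optimal once its LP accounts for how quickly observations can be supplied. For individual guarantees under Assumption 1, no policy improves on Algorithm 1 by more than $O(\log M)$. For total regret with two actions, comparable gaps and $\tau\ge1$, the largest possible improvement over static $\epsilon$-greedy is $\Theta(\log N)$. On the networks of Proposition 4, obtaining it requires giving up optimism.

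Two questions remain open.

*The exact total regret:* Our horizon-free terms differ by a factor up to $O(\log M\log(2\delta))$. Proposition 4 suggests that a constant-factor formula must account for both pooling and free exploration.

*Many actions:* We have not determined when the factor $\log M$ in Corollary 1 can be removed.
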